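# Irrational facets of the Lovász–Schrijver semidefinite relaxation of the stable set polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the facets, that is, the faces of codimension one, of the Lovász–Schrijver relaxation $N_+(G)$ of the stable set polytope. We exhibit a 10-node graph for which $N_+(G)$ has a facet that is not a facet of the stable set polytope. We then show that for every real number field $K$ there is a graph $G$ with stability number three such that $N_+(G)$ has a facet $a^Tx\le 1$ whose coefficients generate $K$. No other fields occur.

*Keywords:* stable set problem, lift-and-project, semidefinite programming, facets

## 1. Introduction

Let $G=(V,E)$ be a graph, $\mathrm{STAB}(G)$ its stable set polytope, and
$$\mathrm{FRAC}(G):=\{x\in[0,1]^V: x_i+x_j\le 1\ \ \forall ij\in E\}.$$
The relaxation $N_+(G)$ of Lovász and Schrijver [4] consists of the vectors $x$ for which there is a positive semidefinite (PSD) matrix
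$$Y=\begin{pmatrix}1&x^T\\ x&X\end{pmatrix},\qquad \mathrm{diag}(X)=x,$$
such that $Ye_v$ and $Y(e_0-e_v)$ lie in the homogenized cone of $\mathrm{FRAC}(G)$ for all $v\in V$. Omitting the conditions on $Y(e_0-e_v)$ gives the set $\hat{\mathrm{TH}}(G)$ introduced by Bianchi, Escalante, Nasini and Tunçel [1]. If $\mathrm{TH}(G)$ is the theta body, then
$$\mathrm{STAB}(G)\subseteq N_+(G)\subseteq\hat{\mathrm{TH}}(G)\subseteq \mathrm{TH}(G).$$

A *facet* of any of these sets is a face of dimension $|V|-1$. Although $\mathrm{TH}(G)$ is usually not polyhedral, its facets are completely understood.

**Theorem 1.1** ([3]; see [6, Theorem 67.13]). *Every facet of $\mathrm{TH}(G)$ is defined by a nonnegativity constraint or a clique constraint.*

The standard tool for proving that an inequality is valid for $N_+(G)$ is the following. Here $G\ominus v$ is obtained by deleting $v$ and its neighbors.

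**Lemma 1.2** ([4]). *Let $a>0$ and let $a^Tx\le b$ be valid for $\mathrm{STAB}(G)$. If $\sum_{i\in V(G\ominus v)}a_ix_i\le b-a_v$ is valid for $\mathrm{FRAC}(G\ominus v)$ for every $v\in V$, then $a^Tx\le b$ is valid for $N_+(G)$.*

The closest earlier work is [1]. It presents an 8-node graph for which the boundary of $N_+(G)$ contains an arc of a hyperbola, and the tangents to this arc give valid inequalities that fail the hypothesis of Lemma 1.2. In [2], the same authors suggest that this hypothesis may still be necessary for facets of $\mathrm{STAB}(G)$, and they conjecture a characterization of the graphs with $N_+(G)=\mathrm{STAB}(G)$.

These results leave room for the picture of Theorem 1.1, in which the boundary has a combinatorial flat part and an algebraic curved part. We test this picture with three questions, which we have not found in the literature.

Q.1. Is every facet of $N_+(G)$ a facet of $\mathrm{STAB}(G)$?

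Q.2. Which number fields can be generated by the coefficients of a facet of $N_+(G)$?

Q.3. Is $N_+(G)$ always an intersection of finitely many closed convex sets that have only rational facets?

Sections 2–4 show that the answers are no, all real number fields, and no. Irrational optimal *values* are common in semidefinite programming [5]. Here it is the *normal vector* of a facet that is irrational.

## 2. A facet of $N_+(G)$ that is not a facet of $\mathrm{STAB}(G)$

It is convenient to work in the complement $H$ of $G$. We call the edges of $H$ *links* and write $u\sim v$ for linked nodes. Let $\mathbb S(H)$ be the space of symmetric $V\times V$ matrices that vanish on the edges of $G$.

A *fork at $v$* is a triple $(v;i,j)$ with $i\sim v$, $j\sim v$ and $ij\in E$. It *uses* the links $vi$ and $vj$. Its *slack* in $X$ is
$$\sigma_{v;i,j}(X):=X_{vv}-X_{vi}-X_{vj},$$
and it is *tight* if the slack is zero. A matrix $X\in\mathbb S(H)$ is *feasible* if $X\ge0$, all slacks are nonnegative, and $X_{vi}\le X_{vv}$ for all $v,i$. This says exactly that every $Ye_v$ lies in the cone of $\mathrm{FRAC}(G)$.

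Given node weights $a>0$, put $a(T):=\sum_{v\in T}a_v$ and
$$\Delta(X):=Xa-\mathrm{diag}(X).$$

**Definition 2.1.** A *certificate* for $a$ assigns nonnegative multipliers $\lambda_f$ to the forks so that the forks at each node $v$ have total multiplier $a_v(1-a_v)$, and the forks using each link $uv$ have total multiplier $2a_ua_v$.

Comparing coefficients, a certificate gives
$$-a^T\Delta(X)=\sum_f\lambda_f\,\sigma_f(X)\qquad\text{for all }X\in\mathbb S(H).\tag{1}$$

**Lemma 2.2.** *If $a$ has a certificate, then $a^Tx\le1$ is valid for $\hat{\mathrm{TH}}(G)$.*

**Proof.** Positive semidefiniteness and (1) give $(a^Tx)^2\le a^TXa\le a^Tx$. □

This is the argument of [4] for Lemma 1.2, except that the two ends of a link may contribute unequal shares of $2a_ua_v$.

**Remark 2.3.** Let $X$ be feasible and PSD, with $x=\mathrm{diag}(X)$, $\Delta(X)=0$ and $a^Tx=1$. Then $Y=(a\ \ I)^TX(a\ \ I)$ is PSD. Hence $x\in N_+(G)$ provided that
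$$x_v+x_i-X_{vi}\le1,\qquad x_v+x_i+x_j-X_{vi}-X_{vj}\le1\tag{2}$$
for all $v,i$ and, in the second inequality, all $ij\in E$. In particular, (2) holds if $x\le\frac13\mathbf 1$.

We also use Finsler's lemma: if $A$ is PSD and the symmetric matrix $B$ is positive definite on $\ker A$, then $\mu A+B$ is positive definite for all large $\mu$.

**Theorem 2.4.** *Let $H$ have node set $\mathbb Z_{10}$ and links $\{i,i+1\}$ and $\{i,i+2\}$, except that $\{9,1\}$ is replaced by $\{1,7\}$. Then $\sum_ix_i\le3$ defines a facet of $N_+(G)$ but not of $\mathrm{STAB}(G)$, and it fails the hypothesis of Lemma 1.2.*

**Proof.** Let $a=\frac13\mathbf 1$. Multiplier $2/9$ on $(1;2,7)$ and on each $(i;i+1,i-2)$, $i\ne1$, is a certificate. So the inequality is valid.

The only triangles of $H$ are $\{i,i+1,i+2\}$, $0\le i\le8$. As there are only nine, the inequality is not a facet of $\mathrm{STAB}(G)$. The graph $G\ominus7$ has five nodes, so $\frac12\mathbf 1$ violates the hypothesis of Lemma 1.2.

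The incidence vectors $\chi_T$ of the nine triangles span the orthogonal complement of
$$y=(1,1,-2,1,1,-2,1,1,-2,1)^T.$$
Put $X^0=\sum_T\chi_T\chi_T^T$. Let $Z$ have entry 1 on the diagonal positions and the links of the cycle $(1,7,5,3)$, and 0 elsewhere. Then $\Delta(X^0)=\Delta(Z)=0$ and $y^TZy=3$. So $X=\mu X^0+Z$ is positive definite for large $\mu$.

The only forks with negative slack in $Z$ are the four that lie within the cycle, and these have positive slack in $X^0$. Thus $X$ is feasible for large $\mu$.

Divide $X$ by $a^T\mathrm{diag}(X)=9\mu+\frac43$. The only set of at most three nodes meeting all nine triangles is $\{2,5,8\}$. For this set, $Z$ contributes $1<\frac43$ to (2). So (2) holds for large $\mu$, and the normalized diagonal $x$ lies in $N_+(G)$.

Since $y^T\mathrm{diag}(Z)=1$, the point $x$ and the nine vectors $\chi_T$ are linearly independent. All ten satisfy the inequality with equality. □

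## 3. Graphs $G$ with an irrational facet of $N_+(G)$

We begin with a criterion for facets and a lemma on number fields.

**Lemma 3.1.** *Suppose that $a$ has a certificate, and let $L\subseteq\mathbb S(H)$ be a subspace on which all forks with positive multiplier are tight. Put*
$$L':=\{X\in L:\Delta(X)=0\},\qquad U:=\{v:\Delta(X)_v=0\ \ \forall X\in L\}.$$
*Assume that:*

1. *$\mathrm{diag}(L)=\mathbb R^V$;*
2. *if $y^TZa=0$ for all $Z\in L$ with zero diagonal, then $y$ agrees with a multiple of $a$ outside $U$;*
3. *$L'$ contains a positive definite $X^*$ with $3X^*_{vv}<a^T\mathrm{diag}(X^*)$ for all $v$, and all matrices of $L'$ near $X^*$ are feasible.*

*Then $a^Tx\le1$ defines a facet of both $N_+(G)$ and $\hat{\mathrm{TH}}(G)$.*

**Proof.** Let $L_0$ consist of the matrices in $L$ with zero diagonal. By (1), $a$ is orthogonal to $\Delta(L)$. By assumption 2, every vector orthogonal to $\Delta(L_0)$ is therefore orthogonal to $\Delta(L)$. So $\Delta(L_0)=\Delta(L)$, and assumption 1 gives $\mathrm{diag}(L')=\mathbb R^V$.

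Hence the diagonals of the matrices in $L'$ near $X^*$ fill an open set. After normalization, Remark 2.3 shows that $N_+(G)$ contains a nonempty relatively open subset of $\{a^Tx=1\}$. Lemma 2.2 completes the proof. □

From now on, $K\subset\mathbb R$ is a number field and $\Gamma$ is the elliptic arc
$$9\xi^2+6\xi\xi'+9\xi'^2=\xi+\xi',\qquad 0<\xi,\xi'<\tfrac19.$$

**Lemma 3.2.** *There is a nonempty finite set $\Pi\subset\Gamma\cap K^2$ with the following property. If $D:K\to\mathbb R$ is $\mathbb Q$-linear, $D(1)=0$, and*
$$(18\xi+6\xi'-1)D(\xi)+(6\xi+18\xi'-1)D(\xi')=0\tag{3}$$
*for all $(\xi,\xi')\in\Pi$, then $D=0$. In particular, $1$ and the coordinates of the points of $\Pi$ span $K$ over $\mathbb Q$.*

**Proof.** The maps $D$ form a finite-dimensional space, so we may assume (3) on all of $\Gamma\cap K^2$. The arc is parametrized by
$$\pi(u)=\frac{1+u}{9+6u+9u^2}\,(1,u),\qquad \tfrac13<u<3.$$
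Let $\nabla(u)$ be the coefficient vector of (3) at $\pi(u)$. Write $D=\sum_jc_j\iota_j$ with $c_j\in\mathbb C$, where $\iota_1=\mathrm{id},\iota_2,\dots,\iota_d$ are the complex embeddings of $K$. Then
$$\sum_jc_j\,\nabla(u_1)\cdot\pi(u_j)=0$$
whenever $u_j=\iota_j(u)$ with $u\in K\cap(\frac13,3)$.

Up to an invertible linear change of coordinates, these tuples are the rational points of a nonempty open subset of $\mathbb R^d$. So they are Zariski dense, and the equation is an identity of rational functions.

For $j\ge2$, the variable $u_j$ occurs only in the $j$th term. Moreover, $\nabla(u_1)\cdot\pi(u_j)$ does depend on $u_j$, because $\Gamma$ is not contained in a line. Thus $c_j=0$ for $j\ge2$, and $D(1)=0$ gives $c_1=0$. □

The graph $H$ will be assembled from blocks. The irrational weights sit in pairs of *twin rings*, whose certificate exists because of the equation of $\Gamma$. Nodes called *probes* impose the rational linear relations among these weights, so that assumption 2 of Lemma 3.1 reduces to Lemma 3.2. The remaining parts serve to obtain assumption 3.

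We list certain *designated* forks and their multipliers as we go. All other forks have multiplier 0.

**Definition 3.3.** A *block* with parameter $t\in(0,\frac13]$ has nodes $0,\dots,m$, with $i\sim j$ when $|i-j|\in\{1,2\}$. Nodes $i\equiv1\pmod 3$ have weight $t$, and the others have weight $\tau=(1-t)/2$. Thus every *block triangle* $\{i,i+1,i+2\}$ has weight 1. Node 1 is the *source*.

For $2\le i\le m-1$ we designate the *standard fork* $(i;i+1,i-2)$. Its multiplier is $\tau(\tau+t)$ if $i\equiv2$, and $2t\tau$ otherwise. There are two kinds of blocks.

- A *strip* has $t=\frac13$. It is a *pump* if $m=10$ and a *spacer* if $m=9$. Nodes $0,m$ are its *tips*, and nodes $3,4,5$ are its *inlets*.
- A *ring* has $m\equiv2\pmod3$, and its nodes $0$ and $m$ are identified. We also designate $(0;m-2,2)$ and $(i;i-1,i+2)$ for $i=3,6,\dots,m-2$, all with multiplier $\tau(\tau-t)$, and $(0;m-2,1)$ with multiplier $2t\tau$. A node $i$ with $7\le i\le m-7$ is a *light inlet* if $i\equiv1$ and a *heavy inlet* if $i\equiv2$.

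To attach a *fan* at $v$ with *center* $c$ and *leaf set* $T$, where $a(T)=a_c$, is to link $v$ to $c$ and to $T$, and to designate the forks $(v;c,u)$, $u\in T$, with multipliers $2a_va_u$. These multipliers total $2a_va_c$.

**Construction 3.4.** The parameters are a large odd multiple $q$ of 3, and a positive integer $n_P$ for each strip $P$, with $n:=\sum_Pn_P$ odd. They are chosen in Lemma 3.7. Put $\eta:=1/q$.

One ring, the *hub*, has parameter $\eta$. Its light inlets are called *padding*, and $w$ is a fixed heavy inlet of the hub. Except for $w$, every use of a ring inlet below takes a new inlet, at distance at least 3 from all others in the numbering. The rings are long enough to allow this.

*(a) Blocks.* Each source gets a fan whose center is node 2 of its block. The blocks and leaf sets are as follows; $k$ is defined in (c), and $p$ is the number of pumps.

| Block | Parameter | Leaves of its source |
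|---|---|---|
| Hub | $\eta$ | $(q-3)/2$ of its own light inlets; for each strip $P$, $n_P$ light inlets of the supply ring of $P$ |
| A *supply ring* for each strip $P$ | $\eta/n$ | $(qn/3-1)/2$ of its own light inlets; node 3 of $P$ |
| Three *auxiliary rings*, with sources $b_0,b_1,b_2$ | $\eta/3$ | one of its own light inlets; $w$ |
| One *auxiliary pump* | $1/3$ | $q/3$ light inlets of each auxiliary ring |
| Two *twin rings* for each $(\xi,\xi')\in\Pi$ | $\xi$ and $\xi'$ | one of its own light inlets; padding of weight $1/3$; the source of the other twin |
| A *companion ring* for each twin ring, say of parameter $\xi$ | $\gamma=\frac13-2\xi$ | one light inlet of the twin ring; padding of weight $1/3$ |
| A *twin pump* for each twin ring | $1/3$ | two light inlets of the twin ring; one of its companion |
| $6(k+3)$ *feeding pumps* | $1/3$ | all mirrors and probes; padding up to total weight $1/3$ |
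| $2p+1$ spacers | $1/3$ | padding of weight $1/3$ |

In every row except that of the twin rings, the leaves have the same total weight as the center. The twin rings are an exception to the rule for fans: at the source of weight $\xi$, the fork using the link to the other twin gets multiplier $\xi(\frac13-3\xi)>0$, and symmetrically for $\xi'$.

*(b) Tips.* Link all tips in one oriented cycle $C$. It visits both tips of the first spacer, then a pump tip, then both tips of the second spacer, and so on. After both tips of the last spacer it closes.

At each tip, designate the four forks formed by a block neighbor and a neighbor on $C$. Give multiplier $2/9$ to the one formed by the successor on $C$ and node 1 (for tip 0) or node $m-2$ (for tip $m$). The other three get multiplier 0.

*(c) Mirrors.* Each twin ring gives three *classes* of inlets: its light inlets, its heavy inlets, and the light inlets of its companion. Let $c_i$ be the weight of a node in class $i$. The lattice
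$$\Big\{\nu\text{ integral}:\ \sum_i\nu_ic_i\in\mathbb Z\Big\}$$
contains a strictly positive vector, since $\xi+2\cdot\frac{1-\xi}2=1$ and $6\xi+3\gamma=1$. So it has a finite set of nonnegative generators. For each generator $\nu$ and each $i$, create $\nu_i$ *mirrors* of class $i$. Let $k$ be the total number of mirrors.

A mirror $h$ of class $i$ has the weight $a_h\in(0,\eta]$ for which $a_h+c_i\in\eta\mathbb Z$. Link it to a set $O_h$ of weight $1-a_h$, consisting of one inlet of class $i$ and padding. Designate all forks $(h;u,u')$ with $u,u'\in O_h$.

For large $q$, no node carries more than half the weight of $O_h$. So these forks have nonnegative multipliers totalling $2a_ha_u$ on each link $hu$: lay the weights around a circle and pair antipodal points.

*(d) Probes.* The *tests* are the following sets:

- (T1) each single inlet of each strip;
- (T2) $n$ light inlets of each supply ring, and three light inlets of each auxiliary ring;
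- (T3) each mirror together with an inlet of its class;
- (T4) for each generator $\nu$, the set of mirrors created for $\nu$.

List the tests, inserting empty tests so that no two consecutive tests are nonempty and the length $r$ of the list is a multiple of 3. Every test has weight in $\eta\mathbb Z$, and for large $q$ this weight is at most $a_w=(1-\eta)/2$. Pad the $i$th test to a set $T_i$ of weight $a_w$.

The *probe* $g_i$, $1\le i\le r$, has weight $\eta/3$ and two fans. The first has center $w$ and leaf set $T_i$. The second has center $b_{i\bmod2}$ and the single leaf $g_{i-1}$, where $g_0:=b_2$.

The mirrors and probes have total weight in $\eta\mathbb Z$, so the padding for the feeding pumps is possible. The numbers $k$, $r$ and $p$ do not depend on $q$ or the $n_P$. This completes the definition of $H$, $G$ and $a$. Let $L\subseteq\mathbb S(H)$ be the subspace on which all designated forks are tight.

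**Lemma 3.5.** *The multipliers form a certificate, $\alpha(G)=3$, and the entries of $a$ generate $K$.*

**Proof.** The spacing of the inlets ensures that all designated triples are forks. For the second fan of $g_i$, note that $g_{i-1}\not\sim b_{i\bmod2}$.

The conditions of Definition 2.1 follow from
$$2t\tau=t(1-t),\qquad 2t\tau+\tau(\tau-t)=\tau(\tau+t)=\tau(1-\tau),\qquad \tau(\tau+t)+\tau(\tau-t)=2\tau^2$$
and the definition of fans. Only the twin sources need a separate check. The multipliers at such a source total $2\xi(\xi+\frac13)+\xi(\frac13-3\xi)=\xi(1-\xi)$. The link between twin sources receives
$$\xi(\tfrac13-3\xi)+\xi'(\tfrac13-3\xi')=2\xi\xi',\tag{4}$$
by the equation of $\Gamma$.

Every triangle of $H$ that contains no probe is a block triangle. The neighborhood of a probe in $H$ is bipartite, with one side consisting of $w$ and the feeding sources. So $H$ has clique number 3.

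Finally, all weights lie in $K$, and they include the coordinates of the points of $\Pi$. □

**Lemma 3.6.** *Assumptions 1 and 2 of Lemma 3.1 hold.*

**Proof.** *Assumption 1.* Prescribe a diagonal $x$. Put 0 on $C$ and on the links from the node of a fan to its leaves. Put $x_v$ on the links from $v$ to the centers of its fans, and on both block links of a tip $v$. Put $x_h/2$ on the links from a mirror $h$ to $O_h$.

In a ring, the nodes of weight $\tau$ with index $\not\equiv 1$ form the odd cycle $0,2,3,5,\dots,m-3,m-2$. At each of these nodes, one designated fork uses its two cycle links. The resulting equations are solvable because the cycle is odd. Every remaining designated fork uses a link that no other designated fork uses, so it can be made tight.

*Assumption 2.* Direct computation shows that $U$ contains the tips and the nodes $3,6,\dots,m-2$ of every ring. Let $y$ be as in assumption 2.

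Consider a fan at $v$ other than a twin source. The matrix with 1 on the center link and $-1$ on the leaf links lies in $L$. It gives
$$y_c=y(T).\tag{5}$$
In the same way, a standard fork whose links are used by no other designated fork gives $y_{i+1}=y_{i-2}$. Hence, in a ring, $y$ is constant on $\{1,4,\dots,m-1\}$ and on $\{2,5,\dots,m\}$. In a strip, $y$ has period 3 on $\{1,\dots,m-1\}$.

By (1), we may subtract a multiple of $a$ and assume that $y$ vanishes on the padding. We show that $y=0$ outside $U$.

An empty test and (5) give $y_w=0$. Hence $y$ sums to zero on every test. By (T1) and (T2), $y$ vanishes on the strips, apart from their tips, and on the nodes $i\equiv1$ of the supply and auxiliary rings. The second fans give $y_{g_i}=0$ for $i<r$.

Let $y_{(i)}$ be the value of $y$ on class $i$. By (T3) and (T4), $\sum_i\nu_iy_{(i)}=0$ whenever $\nu$ is integral and $\sum_i\nu_ic_i\in\mathbb Z$. So there is a $\mathbb Q$-linear map $D:K\to\mathbb R$ with $D(1)=0$ and $D(c_i)=y_{(i)}$.

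For a pair of twin sources, let $Z\in L$ have 1 on all their leaf links and $-1$ on their two center links. Using $D(\frac{1-\xi}2)=-\frac12D(\xi)$, we get
$$0=y^TZa=(3\xi+\xi'-\tfrac16)D(\xi)+(\xi+3\xi'-\tfrac16)D(\xi').$$
This is (3), so $D=0$. Thus $y$ vanishes on all classes and, by (T3), on all mirrors.

Now (5) at a feeding source gives $y_{g_r}=0$. At the source of each ring that is not a twin, (5) gives $y=0$ on $\{2,5,\dots,m\}$. □

It remains to find $X^*$. Let $X^0:=\sum_T\chi_T\chi_T^T$, summed over all block triangles. Let $X^1$ have entry 1 on the diagonal positions and the links of $C$, and 0 elsewhere. Both matrices lie in $L'$.

A vector $y\in\ker X^0$ has period 3 on each block, so it takes a single value $\beta_i$ on both tips of the $i$th spacer. Let $\varepsilon_i$ be its value on the pump tip that follows this spacer. Then
$$y^TX^1y=\sum_{i=1}^{2p}\big[(\varepsilon_i+\beta_i+\beta_{i+1})^2+(\beta_i-\beta_{i+1})^2\big]+2(\beta_1^2+\beta_1\beta_{2p+1}+\beta_{2p+1}^2).$$
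Thus $X^1$ is PSD on $\ker X^0$, and its null space there is
$$W:=\{y\in\ker X^0: y=0\text{ on all tips}\}.$$
A vector $y\in W$ vanishes on every pump. On a spacer it is $(0,y_s,-y_s,0,\dots)$, where $s$ is the source. On a ring it equals $y_s$ at the nodes $i\equiv1$ and $-y_s/2$ at the others.

**Lemma 3.7.** *The parameters can be chosen so that some $Z\in L'$ has the following properties.*

- *$Z$ is positive definite on $W$.*
- *$Z$ is positive on every link that is neither a block link nor a link of $C$, and zero on $C$.*
- *At every probe and mirror, all feasibility inequalities other than the designated forks are strict.*
- *$Z_{bg}<Z_{bu}$ for every auxiliary source $b$, probe $g\sim b$, and leaf $u$ of $b$.*

**Proof.** We fix a small $\delta>0$ and then let $q\to\infty$. All estimates are uniform in the $n_P$.

*Step 1: a first matrix $\tilde Z\in L$.* Each source $s$ gets a *level* $d_s>0$, which is placed on its diagonal entry and on its leaf links. Feeding pumps have level $\delta$. Twin rings, spacers and the auxiliary pump have level 1. The other levels are chosen in Step 2.

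At the probe $g_i$, put $\ell_i\in(\delta,3\delta)$ on the links to $T_i$ and $\ell_i'$ on the link to $g_{i-1}$, where
$$4\delta>\ell_1'>\dots>\ell_r'>3\delta.$$
We take $\ell_i=2\delta$ unless $g_i$ tests a supply ring.

Tightness determines the links from probes to their centers, and from mirrors to the sets $O_h$, in terms of the diagonal. At a probe or mirror $v$, we choose the diagonal entry so that $\Delta(\tilde Z)_v=0$. This equation reads
$$\tfrac12(1-a_v)\tilde Z_{vv}=2(k+3)\delta+\sum_g\tfrac\eta3\tilde Z_{gv},$$
where $g$ runs over the probes having $v$ as a leaf. So $\tilde Z_{vv}$ exceeds $4(k+3)\delta$ and tends to this value. All other entries of $\tilde Z$ are 0.

The inequalities at probes and mirrors are strict as required. At a mirror this follows from $2\delta<\tilde Z_{hh}/2$. At $g_i$, the node $w$ is linked to $b_{i\bmod2}$ and to $g_{i\pm1}$, so it forms no fork with them. The remaining inequalities follow from $\delta<\ell_i<\ell_i'$, $\ell'_{i+1}<\ell_i'$ and $8\delta<\tilde Z_{g_ig_i}$.

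*Step 2: balancing the blocks.* Call a block $B$ *balanced* if $\sum_{v\in B}a_v\Delta(\tilde Z)_v=0$. Apart from the links between twin sources, orient each link used in Step 1 away from the node whose forks use it. Call $a_ua_v\tilde Z_{uv}$ its *flow*.

Expanding the sum shows that a block other than a twin ring is balanced exactly when its inflow from outside equals its outflow. A twin ring of parameter $\xi$ is balanced exactly when its inflow from outside is $\xi\kappa$, where
$$\kappa:=\tfrac23-3\xi-\xi'\in(\tfrac29,\tfrac23).$$
The total flow leaving the probes and mirrors is $O(\eta)$.

Let $d$ and $d'$ be the levels of the companion and the pump of a twin ring. The companion and the twin ring are balanced when
$$\tfrac13d'=(\xi+\tfrac13)d+O(\eta),\qquad \tfrac23d'+\gamma d=\kappa+O(\eta).$$
The error terms do not depend on $d,d'$. The solution is $d=\kappa+O(\eta)$ and $d'=(1+3\xi)\kappa+O(\eta)$.

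An auxiliary ring has inflow $\frac1{27}+O(\eta)$. It is balanced by a level $d$ with $\eta d=\frac29+O(\eta)$. In particular $d\to\infty$, which gives the last property in the lemma.

A strip $P$ of level $d_P$ is balanced when its supply ring sends it a certain flow $\phi_P=d_P/9+O(\eta)$. This number depends neither on the $n_P$ nor on the $\ell_i$ still to be chosen. The supply ring is then balanced when the hub sends it
$$\psi_P:=\phi_P-\eta^2\ell_i/3,$$
where $g_i$ is the probe testing that ring.

Choose these $\ell_i\in(\delta,3\delta)$ so that $\psi_P=n_P/R$ for positive integers $R$ and $n_P$, with $n=\sum_Pn_P$ odd. This is possible because such tuples are dense in the positive orthant, and it fixes the $n_P$. Give the supply ring of $P$ level $3n\phi_P/\eta$, and give the hub level $n/(R\eta^2)$. These levels produce exactly the flows $\phi_P$ and $\psi_P$.

All blocks other than the hub are now balanced. The hub is balanced too, since $a^T\Delta(\tilde Z)=0$ by (1).

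*Step 3: correction inside the blocks.* On a block, $\Delta(\tilde Z)$ is supported on the source and the inlets. Put $M_{uv}:=e_ue_u^T+e_ue_v^T+e_ve_u^T$.

In a ring, take the matrices $M_{uv}$ for the links of the path $1,2,4,5,7,\dots,m-1$, where $u$ is the end with $u\equiv1$. In a strip, take $M_{31},M_{12},M_{42},M_{45}$. Each of these lies in $L$ and satisfies
$$\Delta(M_{uv})=a_ue_v-a_ve_u.$$
In each block the chosen links form a tree containing the source and all inlets. Since the block is balanced, a linear combination of these matrices cancels $\Delta(\tilde Z)$ on it. Adding these combinations to $\tilde Z$ gives $Z\in L'$.

For $y\in W$, the quantity $y^TM_{uv}y=y_u^2+2y_uy_v$ vanishes in rings, in pumps, and for $M_{31}$. The other three matrices of a strip have coefficients $O(\eta)$, because only probes enter its nodes 4 and 5. So the correction changes the quadratic form on $W$ only by a term $O(\eta)y_s^2$ for each spacer.

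*Step 4: positivity on $W$.* We use the following coordinates on $W$:

- $z=y_s/\eta$ for the hub;
- $z_P=ny_s/\eta$ for the supply ring of $P$;
- $y_s$ for every other ring and every spacer;
- $y_v$ for every probe and mirror.

Their number does not depend on $q$. A source with leaf set $T$ contributes $d_s(y_s^2+2y_s\,y(T))$ to the form, where a link between twin sources is counted only once. The contributions are as follows.

| Part | Contribution |
|---|---|
| Pump | $0$ |
| Hub | $(q-2)(\sum_P\psi_P)z^2+2z\sum_P\psi_Pz_P$ |
| Supply ring | $\phi_Pz_P^2$ |
| Auxiliary ring | $3d_sy_s^2-\eta d_sy_sz$ |
| Spacer | $(1+O(\eta))y_s^2+\frac23y_sz$ |

Consider a pair of twins, with coordinates $u,u'$, and their companions, with coordinates $v,v'$. Apart from bounded terms involving $z$, and coefficients $O(\eta)$, they contribute
$$(u+u')^2+\kappa(u+v)^2+\kappa'(u'+v')^2+(2-\kappa)u^2+(2-\kappa')u'^2.$$
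This form is positive definite and does not depend on $\delta$.

The remaining terms involve a probe or a mirror. Their coefficients are bounded by a fixed multiple of $\delta$, and those involving some $z_P$ are $O(\eta)$. Each probe or mirror has at most $k+2$ links to other probes and mirrors, each with entry below $4\delta$. By diagonal dominance, the form on their coordinates alone is at least $4\delta\sum_vy_v^2$.

Now set $z$ and the three auxiliary coordinates to zero. As $q\to\infty$, the restricted form converges. In the limit the variables $z_P$ separate, with positive coefficients $d_P/9$, where $d_P$ is the limiting level. What remains is the sum of:

- a fixed positive definite form in the twin, companion and spacer coordinates;
- a form at least $4\delta\sum_vy_v^2$ in the probe and mirror coordinates;
- cross terms with coefficients $O(\delta)$.

For small $\delta$ this sum is positive definite. Fix such a $\delta$.

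In the unrestricted form, the coefficients of the squares of the four omitted coordinates tend to $+\infty$, and all other coefficients stay bounded. So $Z$ is positive definite on $W$ for large $q$. □

**Lemma 3.8.** *With these parameters, assumption 3 of Lemma 3.1 holds.*

**Proof.** By Finsler's lemma, used twice,
$$X^*:=\mu X^0+\mu'X^1+Z\in L'$$
is positive definite for a suitable $\mu'>0$ and all large $\mu$. For large $\mu$ it is positive on all links. It also satisfies $3X^*_{vv}<a^T\mathrm{diag}(X^*)$, because each node lies in at most three block triangles and there are more than nine of these.

Let $X\in L'$ be near $X^*$. The inequalities at probes and mirrors hold by Lemma 3.7. At a block node $v$, an inequality is strict in $X^0$, and hence in $X$ for large $\mu$, unless the one or two neighbors that it involves meet every block triangle through $v$. We check the undesignated inequalities of this kind.

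*Nodes $2\le v\le m-2$.* Only the fork $(v;v-1,v+2)$ arises. The equation $\Delta(X)_v=0$ reads
$$a_{v-1}\,\sigma_{v;v-1,v+2}(X)=\sum_ua_uX_{uv},$$
where the sum is over the non-block links at $v$. So the slack is nonnegative.

*Node $m-1$.* Only $X_{m-1,m-2}\le X_{m-1,m-1}$ arises. It holds with equality because $\Delta(X)_{m-1}=0$.

*The source.* Let $T$ be its leaf set and $d>0$ the common entry of $X$ on its leaf links. Then $X_{12}=X_{11}-d<X_{11}$. A fork $(1;2,g)$ with $g\notin T$ occurs only when an auxiliary source is linked to a probe $g$, and it is strict by Lemma 3.7. For the fork $(1;0,3)$, the equation $\Delta(X)_1=0$ reads
$$\tau\,\sigma_{1;0,3}(X)=(a(T)-\tau)d+\sum_ga_gX_{1g},$$
where the sum is over those probes $g$. Here $a(T)=\tau$, except at a twin source. There $a(T)-\tau=\frac32\xi+\xi'-\frac16$, which is positive by (4) and $\xi'<\frac19$.

*A tip.* Only the inequalities $X_{vi}\le X_{vv}$ for block neighbors $i$ arise. They hold because $X$ is positive on $C$.

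*Node 0 of a ring.* Only the forks $(0;m-1,1)$ and $(0;m-1,2)$ arise. The designated forks give $X_{01}=X_{02}=X_{00}-X_{0,m-2}$. Then $\Delta(X)_0=0$ gives $X_{0,m-1}=X_{0,m-2}$, so both forks are tight. □

We can now state the main result.

**Theorem 3.9.** *For every real number field $K$ there are a graph $G$ with $\alpha(G)=3$ and a positive vector $a$ such that:*

- *$a^Tx\le1$ defines a facet of both $N_+(G)$ and $\hat{\mathrm{TH}}(G)$;*
- *the entries of $a$ generate $K$;*
- *the inequality fails the hypothesis of Lemma 1.2.*

*Conversely, if $a^Tx\le1$ defines a facet of $N_+(G)$ for some graph $G$, then the entries of $a$ generate a real number field.*

**Proof.** The first two properties follow from Lemmas 3.1 and 3.5–3.8. For the third, let $v$ be a padding node that is used in the construction. It has four block neighbors and one further neighbor $u$ in $H$. The point $\frac12\mathbf 1\in\mathrm{FRAC}(G\ominus v)$ has weight $1-a_v+a_u/2>1-a_v$.

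For the converse, $N_+(G)$ is semialgebraic over $\mathbb Q$ by the Tarski–Seidenberg theorem. So a nonzero rational polynomial vanishes on its boundary. This polynomial is divisible by $1-a^Tx$, and hence the entries of $a$ are algebraic. □

## 4. Consequences for descriptions of $N_+(G)$

Call a facet *rational* if its hyperplane is defined over $\mathbb Q$.

**Corollary 4.1.** *There is a graph $G$ with $\alpha(G)=3$ such that $N_+(G)$ is not an intersection of finitely many closed convex sets having only rational facets.*

**Proof.** Apply Theorem 3.9 with $K\ne\mathbb Q$, and let $F$ be the resulting facet. Suppose that $N_+(G)=C_1\cap\dots\cap C_j$, with each $C_i$ closed and convex. The boundaries of the $C_i$ are closed and cover $F$, so one of them contains a nonempty relatively open subset of $F$. That set $C_i$ is full-dimensional, so it has a facet in the hyperplane of $F$. This hyperplane is irrational. □

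Together with Theorem 1.1, this shows that intersecting $\mathrm{TH}(G)$ with a rational polyhedron cannot in general reproduce even the facets of $N_+(G)$. It also shows that $\hat{\mathrm{TH}}(G)$ contributes flat pieces, and not only curved ones, to the outer description of $N_+(G)$ given in [1].

The facets in Theorems 2.4 and 3.9 (for $K\neq\mathbb Q$) are not facets of $\mathrm{STAB}(G)$, so they do not contradict the conjectures in [2]. They do contain incidence vectors of stable sets. We do not know whether a facet of $N_+(G)$ can be disjoint from $\mathrm{STAB}(G)$, or whether irrational facets occur when $\alpha(G)=2$.
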